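# Randomized Query Bounds for Beating Factor 3 in Metric Fair k-center Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-center clustering with outliers summarizes $n$ points by $k$ centers, subject to quotas on $m$ groups, while ignoring $z$ points. Amagata (2024) gave a randomized $O(nk)$ time algorithm that removes $(1+\epsilon)z$ points and has ratio almost 3. We ask how many distances must be read to obtain a smaller ratio in a general metric, for fixed $\epsilon$. We prove unconditionally that any ratio below 3, with constant success probability, can require $\Omega(n^2/\log^4 n)$ queries. This holds even when $k,m,z=O(\log n)$, the quotas are proportional, and the optimal radius is known.

The obstacle needs both fairness and outliers. Given the optimal radius and unlimited computation, ratio 2 takes $n\cdot\mathrm{poly}(k,\log n)$ queries if either $m$ or $z$ is constant. For fixed $m\ge6$, large $k$, $z\ge k$, and $n\gg k^2z$, we show that every ratio in $[2,3)$ costs $n\cdot\min\{k^m,n/z\}$ queries, up to a polynomial in $k$ and $\log n$ whose degree does not depend on $m$.

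## 1 Introduction

A set of $k$ cluster centers is a common summary of a large dataset. To be useful, it should represent every demographic group (Kleindessner et al., 2019) and should not be dictated by a few stray points (Charikar et al., 2001). It should also be computable without comparing all pairs of points.

Amagata (2024) addressed these requirements together. Given a guess of the optimal radius, that algorithm runs in $O(nk)$ time, respects the group quotas, and removes at most $(1+\epsilon)z$ points. It returns an almost 3-approximation with probability at least

$$\Big(1-\frac zn\Big)\Big(\frac{\epsilon}{1+\epsilon}\Big)^{k-1}. \tag{1}$$

Without quotas, the same time and the same probability give ratio 2 (Ding et al., 2019). It is therefore natural to ask whether the loss from 2 to 3 can be avoided.

We show that in general metrics it cannot, because a linear time algorithm does not see enough of the input. We then study how the number of distances that must be seen depends on the numbers of groups and outliers.

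### 1.1 Preliminary

Let $P$ be a set of $n$ points with a metric $dist$, and let $dist(p,S)=\min_{p'\in S}dist(p,p')$. The set $P$ is partitioned into groups $P_1,\dots,P_m$ with quotas $k_1,\dots,k_m$. As in Amagata (2024), $m\le k\le\sum_i k_i$ and $z<n$. We write $[m]=\{1,\dots,m\}$ and

$$out(S,r)=|\{p\in P: dist(p,S)>r\}|.$$

**Definition 1 (Fair set).** *A set $S\subseteq P$ is fair if $|S|\le k$ and $|S\cap P_i|\le k_i$ for all $i$. The optimal radius $r^*$ is the least $r$ such that some fair $S$ has $out(S,r)\le z$.*

If a fair set of size $k$ exists, every fair set extends to one. Requiring exactly $k$ centers therefore changes none of our results.

**Definition 2 ($\lambda$-solution).** *Given $\epsilon>0$ and a guess $r\ge r^*$, a $\lambda$-solution is a fair set $S$ with $out(S,\lambda r)\le(1+\epsilon)z$.*

An algorithm is given the groups, the quotas, $k$, $z$, $\epsilon$, and $r$. It learns distances by adaptive *queries*, one pair at a time, so a lower bound on queries is also a lower bound on time. Supplying $r$ follows Amagata (2024). Our lower bounds supply $r=r^*$, so they also apply when no guess is given.

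Throughout, $L=\lfloor(1+\epsilon)z\rfloor+1$. No set of $L$ points can be removed entirely.

### 1.2 Known Hardness Results Do Not Give a Query Barrier at 3

Beating ratio 3 is NP-hard already without outliers (Chuzhoy et al., 2005; Thejaswi, 2026). With many outliers, the problem also contains $k$-supplier (Hochbaum and Shmoys, 1986) and inherits its hardness. These results are conditional, and they concern computation. They say nothing about how many distances must be read. Indeed, Theorem 2 below shows that ratio 2 needs only $n\cdot\mathrm{poly}(k,\log n)$ queries when $z=0$.

The known randomized query bounds hold for every constant ratio, so they do not separate 2 from 3. Bateni et al. (2023) proved an $\Omega(nk)$ bound for estimating the $k$-center cost. Grunau and Rozhoň (2022) proved $\Omega(nk^2/z)$ when $z=\Omega(k\log k)$ and $O(z)$ points may be removed. They also noted an $\Omega(z^2)$ bound when exactly $z$ points must be removed. For the relaxed problem of Definition 2, none of these exceeds $nk$.

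### 1.3 Our Contribution

**Lower bound.** Let $M(w,c,s)$ be the number of vectors in $\{0,\dots,c\}^w$ whose coordinates sum to $s$.

**Theorem 1.** *Let $w,c,s$ be positive integers. Let $m=w+4$, $k\ge3wc+2$, and $z\ge2s$, and let $n$ be a multiple of $k$. Suppose that*

$$q=\min\Big\{M(w,c,s),\ \Big\lfloor\frac{n}{k^2L}\Big\rfloor\Big\}\ge2 .$$

*There is a distribution on instances with these parameters, with $r=r^*=1$ and proportional quotas $k_i=k|P_i|/n\ge1$, such that the following holds for every $\lambda<3$. Any randomized algorithm that makes at most $Q$ queries returns a $\lambda$-solution with probability at most*

$$\frac{(Q+k)\,k}{n\,q}.$$

Logarithmically many outliers already force an algorithm to read a $1/\mathrm{polylog}\,n$ fraction of all distances.

**Corollary 1.** *For large $s$, let $k=6s+2$, $z=2s$, $m=2s+4$, and $n=k4^s$. Let $0<\epsilon\le k$ and $\lambda<3$.*

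1. *Finding a $\lambda$-solution with constant probability requires $\Omega\big(n^2/((1+\epsilon)\log^4n)\big)$ queries.*
2. *With $O(nk)$ queries, the worst-case success probability is at most $k^{O(1)}2^{-k/3}$.*

For $\epsilon=k$, the probability (1) is a constant. On these instances, ratio 3 then takes $O(n\log n)$ time, whereas every smaller ratio takes $n^{2-o(1)}$ time.

For every fixed $\epsilon\ge4$, the probability (1) is $\Omega(0.8^k)$, and $0.8>2^{-1/3}$. Hence the ratio of Amagata (2024) cannot be lowered in $O(nk)$ time even if one asks only for the same exponentially small success probability. This includes $\epsilon=9$, the default in that paper's experiments.

**Upper bound.** The numbers of groups and of outliers each limit the difficulty. Let

$$B=\min\Big\{\big(e(k+m)\big)^m,\ \binom{k+z}{z}\Big\},\qquad \bar\epsilon=\min\{\epsilon,1\}.$$

**Theorem 2.** *Given $r\ge r^*$, a randomized algorithm returns a 2-solution with probability at least $2/3$ using*

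$$O\big(n\cdot\min\{B,\ n/z\}\cdot k^4\log^3n\,/\,\bar\epsilon^{\,2}\big)$$

*queries, where $n/0=\infty$.*

Theorem 2 bounds queries only. The algorithm enumerates fair sets, and the NP-hardness in Section 1.2 makes a polynomial running time unlikely.

**Tightness.** The two theorems come close to each other in two regimes.

**Corollary 2.** *Fix $\epsilon>0$ and $\lambda\in[2,3)$, and let $n\ge2k^2L$. Let $Q^*$ be the number of queries needed to find a $\lambda$-solution with probability $2/3$ on all instances with parameters $n,k,z$ and at most $m$ groups.*

1. *If $m\ge6$ is fixed and $z\ge k\ge3m$, then*
$$\Omega\Big(n\min\Big\{k^{m-6},\frac{n}{k^3z}\Big\}\Big)\le Q^*\le O\Big(n\min\Big\{k^m,\frac nz\Big\}k^4\log^3n\Big).$$
2. *If $m=k\ge8$ and $2\le z\le k$, then for an absolute constant $\beta>0$,*
$$\Omega\Big(\frac{n}{k^3}\min\Big\{\binom{k+z}{z}^{\beta},\frac nz\Big\}\Big)\le Q^*\le O\Big(n\min\Big\{\binom{k+z}{z},\frac nz\Big\}k^4\log^3n\Big).$$

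In particular, eight groups force $\Omega(nk^2)$ queries when $z\ge k$ and $n\ge k^5L$.

The proofs of the corollaries are in Appendix A.

## 2 Related Work

**Fair $k$-center clustering without outliers.** The problem is a case of matroid center, for which Chen et al. (2016) gave ratio 3. Kleindessner et al. (2019) studied it for data summarization, and Jones et al. (2020) obtained ratio 3 in $O(nk)$ time. Thejaswi (2026) extended the hardness result of Chuzhoy et al. (2005) to positive quotas by spending one quota on an isolated point. Our block $Z$ below uses the same device.

**Clustering with outliers.** Linear programming gives ratio 2 without quotas (Chakrabarty et al., 2016) and ratio 3 under a matroid constraint (Chakrabarty and Negahbani, 2019; Harris et al., 2019). Faster sampling algorithms remove extra points (Bhaskara et al., 2019; Ding et al., 2019). Amagata (2024) brought this approach to the fair problem.

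**Query lower bounds.** Besides the bounds in Section 1.2, Narayanan (2018) proved superlinear bounds for *deterministic* 1-center with outliers. Indyk et al. (2018) proved randomized bounds for set cover by making a small random change to a fixed instance. We follow that general plan. The difficulty here is that the triangle inequality tends to expose the change, or to supply a substitute for the hidden center.

**Tools for the upper bound.** We shrink a family of hypotheses, as in the halving algorithm (Littlestone, 1988). We measure progress by the leave-one-out argument used for inference dimension (Kane et al., 2017). The final selection uses uniform sampling, as in Charikar et al. (2003). We also use Hall's theorem and the set-pair inequality of Bollobás (1965). The new ingredient is the exchange argument in Lemmas 5 and 6.

## 3 Our Lower Bound

We want to hide a center $x$ that is needed by a block of $L$ points. There are few outliers, so almost all points that resemble $x$ must be covered by other optimal centers. A point that covers them, and also $x$, is within distance 2 of the block and could replace $x$.

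We cannot eliminate such replacements. Instead, we hide several centers at once and use the quotas to ensure that their replacements cannot all be chosen.

### 3.1 The Instances

Let $N=n/k$ and $F=wc$. A *coordinate* is a pair $f=(l,j)\in[w]\times[c]$. Fix a set $\mathcal T$ of $q$ vectors in $\{0,\dots,c\}^w$ with sum $s$, called *types*. For $t\in\mathcal T$, define

$$\Lambda_t=\{(l,j): j\le t_l\}.$$

These are distinct $s$-sets of coordinates, so $q\le\binom Fs$.

Let $h$ be the least integer with $\binom hs\ge q$. Then $s<h\le F$, and

$$\binom hs=\binom{h-1}{s}\frac{h}{h-s}\le(s+1)q. \tag{2}$$

**Groups.** There are $w+4$ groups.

| Group | Quota | Named points |
|---|---|---|
| Switch group $l$, for $l\in[w]$ | $c$ | $on_f$ and $\mathit{off}_f$ for each $f=(l,j)$ |
| Selector group | $h-s$ | $h$ selectors |
| Hub group | $1$ | a hub $b_t$ for each $t\in\mathcal T$ |
| Pool group | $k-F-(h-s)-2$ | a set $X_f$ of $N$ points for each $f$ |
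| Client group | $1$ | the blocks below |

Assign a distinct $s$-set $\sigma_t$ of selectors to each type $t$. The *clients* are the points of the following disjoint blocks, each of size $L$:

- $U_{t,f}$ for each type $t$ and each coordinate $f$;
- $V_{t,f}$ for each type $t$ and each $f\notin\Lambda_t$;
- $D_\sigma$ for each $s$-set $\sigma$ of selectors that is not assigned to a type;
- one further block $Z$.

By (2), there are at most $Fq+(F-s)q+sq+1\le kq$ blocks, and so at most $kqL\le N$ clients. The pool quota is at least $F$. Thus every group $i$ has at most $k_iN$ named points.

Add *fillers* to each group until it has exactly $k_iN$ points. Fillers are not clients. The quotas sum to $k$, so there are $n$ points and the quotas are proportional.

**Base distances.** The following pairs of distinct points are at distance 1:

1. any two points among the hubs, the $on$ points, and the fillers;
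2. any two points of $Z$;
3. $on_f$ and a point of $X_f$;
4. $b_t$ and a point of $X_f$, if $f\notin\Lambda_t$;
5. a selector in $\sigma_t$ and a point of any $U_{t,f}$ or $V_{t,f}$;
6. a selector in $\sigma$ and a point of $D_\sigma$;
7. $\mathit{off}_f$ and a point of any $V_{t,f}$.

The *helpers* of $U_{t,f}$ are $on_f$ and the hubs $b_{t'}$ with $t'\ne t$ and $f\notin\Lambda_{t'}$. Each is at distance 2 from the points of $U_{t,f}$.

Every other pair of a client and a non-client is at distance 3. So is every pair with exactly one point in $Z$. All remaining pairs of distinct points are at distance 2.

**Planting.** Choose $t^*\in\mathcal T$ and, for each $f$, a point $x_f\in X_f$, all uniformly and independently. For each $f$, reset

$$dist(x_f,u)=1\ \text{ for all }u\in U_{t^*,f},\qquad dist(x_f,b_{t^*})=2. \tag{3}$$

**Lemma 1.** *Every planted instance is a metric.*

*Proof.* All nonzero distances lie in $\{1,2,3\}$. It therefore suffices to show that no pair at distance 3 has a common point $v$ at distance 1. This is clear if exactly one point of the pair is in $Z$.

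Otherwise, the pair consists of a client $u\notin Z$ and a non-client $p$. If $dist(u,v)=1$, then $v$ is a selector, an $\mathit{off}$ point, or a point $x_f$ with $u\in U_{t^*,f}$. Selectors and $\mathit{off}$ points are at distance 1 only from clients. By (3), the non-clients at distance 1 from $x_f$ are exactly the helpers of $U_{t^*,f}$, and these are at distance 2 from $u$. □

**Lemma 2.** *Every planted instance has $r^*=1$.*

*Proof.* Choose the following centers:

- the selectors outside $\sigma_{t^*}$;
- $on_f$ for $f\in\Lambda_{t^*}$, and $\mathit{off}_f$ for $f\notin\Lambda_{t^*}$;
- the hub $b_{t^*}$, all points $x_f$, and one point of $Z$.

This set is fair. We check what it covers at radius 1.

The hub covers all hubs, $on$ points, and fillers. If $f\in\Lambda_{t^*}$, then $on_f$ covers $X_f$. Otherwise the hub covers $X_f\setminus\{x_f\}$, and $x_f$ is itself a center.

Every $s$-set of selectors other than $\sigma_{t^*}$ contains a chosen selector. This covers all blocks $D_\sigma$ and all blocks of types other than $t^*$. Finally, $x_f$ covers $U_{t^*,f}$, the point $\mathit{off}_f$ covers $V_{t^*,f}$, and $Z$ is covered by its own center.

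Only $s$ selectors and $s$ $\mathit{off}$ points remain, and $2s\le z$. Hence $r^*\le1$. A smaller radius leaves at least $n-k>z$ points uncovered. □

### 3.2 Approximation Bound and Success Probability

A fair set omits at least $s$ selectors. The next lemma shows that, to beat ratio 3, it must omit the right ones and also contain a planted point.

**Lemma 3.** *Let $S$ be a $\lambda$-solution of a planted instance, where $\lambda<3$. Let $\sigma$ be any $s$-set of selectors disjoint from $S$. Then $\sigma=\sigma_{t^*}$, and $S$ contains some $x_f$.*

*Proof.* Each block has more than $(1+\epsilon)z$ points, so some center is within distance 2 of one of them. We say that this center *serves* the block. Only points of $Z$ serve $Z$, so the single center of the client group lies in $Z$. All other blocks must then be served by non-clients.

If $\sigma$ were not assigned to a type, $D_\sigma$ would not be served. Thus $\sigma=\sigma_t$ for some $t$. For each $f\notin\Lambda_t$, the block $V_{t,f}$ now forces $\mathit{off}_f\in S$. This uses $c-t_l$ units of the quota of switch group $l$. Therefore

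$$S\text{ contains at most }t_l\text{ of the }on\text{ points of switch group }l. \tag{4}$$

Suppose that $t\ne t^*$ or that $S$ contains no $x_f$. Then every $U_{t,f}$ is served by one of its helpers.

The set $S$ has at most one hub. If it has a hub other than $b_t$, let $t'$ be the type of that hub. Otherwise let $t'$ be any type other than $t$, which exists because $q\ge2$. In both cases, no hub of $S$ is a helper of $U_{t,f}$ for $f\in\Lambda_{t'}$. Hence $on_f\in S$ for every $f\in\Lambda_{t'}$.

By (4), $t'_l\le t_l$ for all $l$. Both vectors have sum $s$, so $t'=t$, a contradiction. □

*Proof of Theorem 1.* By Lemmas 1 and 2, the planted instances are valid inputs with $r=r^*=1$. Fix the random bits of the algorithm. Run it on the base distances, and stop it if it attempts more than $Q$ queries. This run does not depend on the planting.

A pair can be changed by (3) only if it consists of some $x\in X_f$ and either a hub $b_t$ or a point of some $U_{t,f}$. It is then changed only if $t^*=t$ and $x_f=x$, which has probability $1/(qN)$. Thus, except with probability $Q/(qN)$, the run on the planted instance receives the same answers as the base run.

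In that event, success requires the base run to output a fair set $S_0$ that is a $\lambda$-solution of the planted instance. Fix an $s$-set $\sigma$ of selectors disjoint from $S_0$. By Lemma 3, we need $\sigma_{t^*}=\sigma$ and some $x_f\in S_0$. These events are independent, and have probabilities at most $1/q$ and $k/N$.

The success probability is therefore at most $(Q+k)/(qN)$. Averaging over the random bits and substituting $N=n/k$ completes the proof. □

## 4 Our Algorithm

Call two points *adjacent* if their distance is at most $r$. Each point is adjacent to itself. A set *dominates* a point if it contains a point adjacent to it, and it dominates a set if it dominates every point of that set.

Fix a fair $S^*$ with $out(S^*,r)\le z$. The triangle inequality gives the following.

**Fact 1.** *If $T$ dominates $S^*$, then $out(T,2r)\le z$.*

Algorithm 1 has two steps. The first builds a small set $A$ that contains a fair set dominating $S^*$. It maintains a family $\mathcal Y$ of possibilities for $S^*$, and deletes a member when it appears to differ from $S^*$ or when $A$ contains a replacement for it. The second step selects a fair subset of $A$ by sampling. The parameters are

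$$R=\lceil k\log_2(n+1)\rceil+4,\qquad \tau=\lceil2B\rceil,\qquad \theta=\frac1{16R\tau(z+1)}.$$

**Definition 3 (Deletion rules).** *Let $H,W\subseteq P$. Call the points of $H$ heavy and all other points light. A fair set $Y$ is*

- *refuted by $W$ if it fails to dominate some light point of $W$, or fails to dominate more than $z$ points of $W$;*
- *replaced by $W$ if there is a fair $T\subseteq W\cup(Y\cap H)$ such that $T\cap W$ dominates $Y\setminus T$.*

Both rules can be evaluated from the distances in $W\times P$. In the second rule, $T$ dominates $Y$.

**Algorithm 1: Fair clustering with ratio 2**

1. If $B>n/z$, set $A\leftarrow P$ and go to line 4.
2. Set $A\leftarrow\varnothing$, and let $\mathcal Y$ be the family of all fair sets.
3. Repeat $R$ times, stopping early if $\mathcal Y$ becomes empty:
   - Let $H$ be the set of points that lie in at least $\theta|\mathcal Y|$ members of $\mathcal Y$.
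   - Draw $\tau$ members of $\mathcal Y$ uniformly and independently, and let $W$ be their union.
   - Query $W\times P$, and set $A\leftarrow A\cup H\cup W$.
   - Delete from $\mathcal Y$ every set that is refuted or replaced by $W$.
4. If $z=0$, let $\hat P=P$. Otherwise, let $\hat P$ be a multiset of $\lceil32Rn/(\bar\epsilon^{\,2}z)\rceil$ independent uniform points of $P$.
5. Query $A\times\hat P$. Return a fair $T\subseteq A$ that minimizes the number of $p\in\hat P$ with $dist(p,T)>2r$.

### 4.1 Fairness Satisfaction and Query Cost

**Proposition 1.** *Algorithm 1 always returns a fair set and meets the query bound of Theorem 2.*

*Proof.* Line 5 enforces fairness. If line 1 applies, the cost is at most $n|\hat P|=O(n^2R/(\bar\epsilon^{\,2}z))$.

Otherwise, line 3 makes at most $R\tau kn$ queries. Each member of $\mathcal Y$ has at most $k$ points, so $|H|\le k/\theta$ in every round. Hence $|A|=O(kR^2\tau(z+1))$. Since $|\hat P|=O(Rn/(\bar\epsilon^{\,2}(z+1)))$, line 5 makes $O(nkR^3\tau/\bar\epsilon^{\,2})$ queries. Substituting $R=O(k\log n)$ and $\tau=O(B)$ gives the bound. □

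### 4.2 Approximation Bound and Success Probability

The main task is to show that a round deletes half of $\mathcal Y$ in expectation. Fix $H$ and any sequence $Y_0,\dots,Y_\tau$ of fair sets. Let $W_j=\bigcup_{i\ne j}Y_i$. We say that the index $j$ *survives* if $Y_j$ is neither refuted nor replaced by $W_j$. We bound the number of survivors in two ways.

**Fact 2 (Bollobás, 1965).** *Let $(Y_j,O_j)$ be pairs of sets with $|Y_j|\le k$ and $|O_j|\le z$. If $Y_i\cap O_j=\varnothing$ holds exactly when $i=j$, there are at most $\binom{k+z}{z}$ pairs.*

**Lemma 4.** *At most $\binom{k+z}{z}$ indices survive.*

*Proof.* For a survivor $j$, let $O_j$ be the set of points of $W_j$ that $Y_j$ does not dominate. Then $Y_j\cap O_j=\varnothing$, and $|O_j|\le z$ because $Y_j$ is not refuted.

Let $i\ne j$ be another survivor. If $Y_i\cap O_j=\varnothing$, then $Y_j$ dominates $Y_i$. Taking $T=Y_j$ shows that $Y_i$ is replaced by $W_i$, a contradiction. Fact 2 now applies. □

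The second bound does not depend on $z$. We try to replace the centers of $Y_j$ one at a time by adjacent points, which may lie in other groups. The quotas can obstruct this. The next lemma describes the obstruction by a ranking $\rho$ of the groups and a set $K$ of exceptional centers. In the application, $g(y)$ is the group of $y$, and $\Gamma(y)$ is the set of groups that offer a substitute for $y$.

**Lemma 5.** *Let $Y$ and $G$ be finite sets, let $g:Y\to G$, and let $\Gamma(y)\subseteq G$ for each $y\in Y$. There are a map $\rho:G\to[|G|]$, sets $I,K\subseteq Y$, and a map $\pi:Y\setminus I\to G$ with $\pi(y)\in\Gamma(y)$, such that:*

*(a) $|\pi^{-1}(i)|\le|g^{-1}(i)\setminus K|$ for every $i\in G$;*

*(b) if $y\notin K$ and $i\in\Gamma(y)$, then $\rho(i)\ge\rho(g(y))$;*

*(c) if $y\in I$ and $i\in\Gamma(y)$, then $\rho(i)>\rho(g(y))$.*

*Proof.* We use induction on $|G|$. If $G$ is empty, so is $Y$. Otherwise, for $C\subseteq G$, define

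$$E(C)=\{y:\Gamma(y)\subseteq C\},\qquad \delta(C)=|E(C)|-|g^{-1}(C)|.$$

Since $\delta(G)=0\le\delta(\varnothing)$, some maximizer $C$ of $\delta$ is a proper subset of $G$. Fix it, and let $E=E(C)$.

Let $J\subseteq G\setminus C$. The inequality $\delta(C\cup J)\le\delta(C)$ says that at most $|g^{-1}(J)|$ elements $y\notin E$ have $\Gamma(y)\setminus C\subseteq J$. This is Hall's condition with capacity $|g^{-1}(i)|$ at each $i\notin C$. We can therefore assign to each $y\notin E$ a value $\pi(y)\in\Gamma(y)\setminus C$ within these capacities.

Apply the induction hypothesis to $Y'=E\cap g^{-1}(C)$ and $C$, obtaining $\rho',I',K',\pi'$. Let $\rho=1$ on $G\setminus C$ and $\rho=\rho'+1$ on $C$. Define

$$I=(E\setminus g^{-1}(C))\cup I',\qquad K=(g^{-1}(C)\setminus E)\cup K',$$

and extend $\pi$ by $\pi'$. The domain of $\pi$ is now exactly $Y\setminus I$.

For $i\notin C$, (a) follows from the capacities, because $K\subseteq g^{-1}(C)$. For $i\in C$, only $\pi'$ takes the value $i$, and $g^{-1}(i)\setminus K=(g^{-1}(i)\cap Y')\setminus K'$. So (a) follows by induction.

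For (b), let $y\notin K$. Either $g(y)\notin C$, so $\rho(g(y))=1$, or $y\in Y'\setminus K'$ and the induction hypothesis applies.

For (c), let $y\in I$. If $y\in I'$, the induction hypothesis applies. Otherwise $\rho(g(y))=1$ and $\Gamma(y)\subseteq C$, where $\rho\ge2$. □

If two sets have the same obstruction, the exceptional centers of one can repair the other.

**Lemma 6.** *At most $(e(k+m))^m$ indices survive.*

*Proof.* Let $g(p)$ be the group of $p$. For a survivor $j$ and $y\in Y_j$, let $\Gamma_j(y)$ consist of the groups of the points of $W_j$ adjacent to $y$, together with $g(y)$ if $y$ is heavy. Lemma 5 with $G=[m]$ gives $\rho_j,I_j,K_j,\pi_j$.

The *signature* of $j$ consists of $\rho_j$ and the vector $(|K_j\cap P_i|)_{i\in[m]}$. This vector has sum at most $k$, so the number of signatures is at most

$$m^m\binom{k+m}{m}\le(e(k+m))^m.$$

Suppose that two survivors $j\ne j'$ have the same signature, with common ranking $\rho$. We show that $Y_j$ is replaced by $W_j$.

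For each $y\in Y_j\setminus I_j$, choose a substitute in group $\pi_j(y)$. By the definition of $\Gamma_j$, it can be taken to be a point of $W_j$ adjacent to $y$, or else $y$ itself if $y$ is heavy. Let $T$ consist of these substitutes and $K_{j'}$. Then $T\subseteq W_j\cup(Y_j\cap H)$. By (a) and the equality of the signatures,

$$|T\cap P_i|\le|(Y_j\setminus K_j)\cap P_i|+|K_{j'}\cap P_i|=|Y_j\cap P_i|$$

for every $i$. Hence $T$ is fair.

It remains to show that $K_{j'}$, which lies in $T\cap W_j$, dominates $I_j$. Let $y\in I_j$. By (c), $g(y)\notin\Gamma_j(y)$, so $y$ is light. Since $y\in W_{j'}$ and $Y_{j'}$ is not refuted, $y$ is adjacent to some $y'\in Y_{j'}$. Adjacency is symmetric, so

$$g(y')\in\Gamma_j(y)\qquad\text{and}\qquad g(y)\in\Gamma_{j'}(y').$$

The first relation and (c) give $\rho(g(y'))>\rho(g(y))$. If $y'\notin K_{j'}$, the second relation and (b) give $\rho(g(y))\ge\rho(g(y'))$, which is impossible. Thus $y'\in K_{j'}$.

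So $Y_j$ is replaced by $W_j$, a contradiction. Distinct survivors therefore have distinct signatures. □

**Lemma 7.** *With probability at least $7/8$, the set $A$ at line 4 contains a fair $T$ with $out(T,2r)\le z$.*

*Proof.* If line 1 applies, take $T=S^*$. Otherwise, condition on the state at the start of a round, which fixes $\mathcal Y$ and $H$. Let $Y_1,\dots,Y_\tau$ be the sets drawn in this round, and let $Y_0$ be one more independent uniform member of $\mathcal Y$.

By Lemmas 4 and 6, at most $B$ of the $\tau+1$ indices survive. By symmetry, index 0 survives with probability at most $B/(\tau+1)\le1/2$. This probability equals the expected fraction of $\mathcal Y$ kept by the round. Initially $|\mathcal Y|\le(n+1)^k$. After $R$ rounds, $\mathcal Y$ is therefore nonempty with probability at most $(n+1)^k2^{-R}\le1/16$.

The set $S^*$ fails to dominate at most $z$ points of $P$. It can be refuted only if one of these is light and lies in $W$. In a given round, this has probability at most $z\tau\theta\le1/(16R)$.

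Thus, with probability at least $7/8$, the set $S^*$ is deleted without being refuted. It is then replaced, so some fair $T\subseteq W\cup H\subseteq A$ dominates it. Fact 1 completes the proof. □

*Proof of Theorem 2.* Proposition 1 gives the query bound. Condition on the event of Lemma 7, and fix such a set $T$. If $z=0$, line 5 evaluates all points and succeeds.

Otherwise, let $\mu=|\hat P|z/n\ge32R/\bar\epsilon^{\,2}$. The *score* of a set is the number of sampled points farther than $2r$ from it. The expected score of $T$ is at most $\mu$. By the Chernoff bound, its score reaches $(1+\bar\epsilon/2)\mu$ with probability at most $e^{-\bar\epsilon^2\mu/12}\le2^{-R}$.

A fair set that is not a 2-solution has expected score $\mu'>(1+\bar\epsilon)\mu$. Since $(1+\bar\epsilon/2)\mu\le(1-\bar\epsilon/4)\mu'$, its score is at most $(1+\bar\epsilon/2)\mu$ with probability at most $e^{-\bar\epsilon^2\mu/32}\le2^{-R}$.

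By a union bound over at most $(n+1)^k$ fair sets, line 5 fails with probability at most $1/16$. The overall success probability is at least $13/16$. □

### 4.3 Discussion

**Why both fairness and outliers are needed.** If $m$ or $z$ is constant, then $B$ is polynomial in $k$. The two bounds on survivors correspond to the two resources used in Section 3. A type divides the switch quotas between $on$ and $\mathit{off}$ points, much as a signature divides the centers of each group between $K$ and its complement. A type also determines which $2s$ points are left uncovered, as in the set pairs of Lemma 4.

**Ratios below 2.** Theorem 2 cannot be extended to a smaller ratio. This needs only the standard planting argument, given in Appendix A.

**Proposition 2.** *Let $k=m=2$, $\lambda<2$, and $n\ge4(L+2)$. Finding a $\lambda$-solution with probability $2/3$ requires $\Omega(n^2/L)$ queries, even given $r=r^*$.*

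**Remaining gaps.** When $m=k$, $z\gg k$, and $n$ is large, our bounds leave the number of queries per point between $2^{\Omega(k)}$ and $k^{O(k)}$, up to factors logarithmic in $n$. We also do not determine the best constant $\beta$ in Corollary 2. Our lower bounds concern general metrics and do not apply to points given by Euclidean coordinates.

## 5 Conclusion

For fair $k$-center clustering with outliers in general metrics, ratio 3 is an unconditional barrier for randomized $O(nk)$ time algorithms with constant success probability. For fixed $\epsilon\ge4$, it remains a barrier at the exponentially small probability (1). Logarithmically many centers, groups, and outliers can make every smaller ratio cost nearly $n^2$ queries. If either the number of groups or the number of outliers is constant, then $n\cdot\mathrm{poly}(k,\log n)$ queries suffice for ratio 2, given the radius, a fixed $\epsilon$, and unlimited computation.

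## References

Amagata, D. (2024). Fair k-center clustering with outliers. In *AISTATS*, pages 10–18.

Bateni, M., Esfandiari, H., Fichtenberger, H., Henzinger, M., Jayaram, R., Mirrokni, V., and Wiese, A. (2023). Optimal fully dynamic k-center clustering for adaptive and oblivious adversaries. In *SODA*.

Bhaskara, A., Vadgama, S., and Xu, H. (2019). Greedy sampling for approximate clustering in the presence of outliers. In *NeurIPS*.

Bollobás, B. (1965). On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16:447–452.

Chakrabarty, D., Goyal, P., and Krishnaswamy, R. (2016). The non-uniform k-center problem. In *ICALP*.

Chakrabarty, D. and Negahbani, M. (2019). Generalized center problems with outliers. *ACM Transactions on Algorithms*, 15(3).

Charikar, M., Khuller, S., Mount, D. M., and Narasimhan, G. (2001). Algorithms for facility location problems with outliers. In *SODA*, pages 642–651.

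Charikar, M., O'Callaghan, L., and Panigrahy, R. (2003). Better streaming algorithms for clustering problems. In *STOC*, pages 30–39.

Chen, D. Z., Li, J., Liang, H., and Wang, H. (2016). Matroid and knapsack center problems. *Algorithmica*, 75(1):27–52.

Chuzhoy, J., Guha, S., Halperin, E., Khanna, S., Kortsarz, G., Krauthgamer, R., and Naor, J. (2005). Asymmetric k-center is $\log^* n$-hard to approximate. *Journal of the ACM*, 52(4).

Ding, H., Yu, H., and Wang, Z. (2019). Greedy strategy works for k-center clustering with outliers and coreset construction. In *ESA*.

Grunau, C. and Rozhoň, V. (2022). Adapting k-means algorithms for outliers. In *ICML*. arXiv:2007.01118.

Harris, D. G., Pensyl, T., Srinivasan, A., and Trinh, K. (2019). A lottery model for center-type problems with outliers. *ACM Transactions on Algorithms*, 15(3).

Hochbaum, D. S. and Shmoys, D. B. (1986). A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM*, 33(3).

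Indyk, P., Mahabadi, S., Rubinfeld, R., Vakilian, A., and Yodpinyanee, A. (2018). Set cover in sub-linear time. In *SODA*.

Jones, M., Nguyen, H., and Nguyen, T. (2020). Fair k-centers via maximum matching. In *ICML*, pages 4940–4949.

Kane, D. M., Lovett, S., Moran, S., and Zhang, J. (2017). Active classification with comparison queries. In *FOCS*.

Kleindessner, M., Awasthi, P., and Morgenstern, J. (2019). Fair k-center clustering for data summarization. In *ICML*, pages 3448–3457.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4).

Narayanan, S. (2018). Deterministic O(1)-approximation algorithms to 1-center clustering with outliers. arXiv:1806.07356.

Thejaswi, S. (2026). On the hardness of approximation of the fair k-center problem. arXiv:2602.16688.

## A Missing Proofs

### A.1 Proof of Corollary 1

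Apply Theorem 1 with $w=2s$ and $c=1$. We have

$$M(2s,1,s)=\binom{2s}{s}\ge\frac{4^s}{2s+1}\ge\frac{n}{k^2L}.$$

Since $L=O((1+\epsilon)k)=O(k^2)$, it follows that $q=\lfloor n/(k^2L)\rfloor\ge2$ for large $s$. The success probability is thus

$$O\big((Q+k)(1+\epsilon)k^4/n^2\big).$$

Part 1 follows from $k=\Theta(\log n)$. Part 2 follows from $n=k\,2^{(k-2)/3}$. □

### A.2 Proof of Corollary 2

The upper bounds follow from Theorem 2, since a 2-solution is a $\lambda$-solution.

For the lower bounds, we may assume that $k$ divides $n$. Otherwise, build the instance on $k\lfloor n/k\rfloor\ge2k^2L$ points and add the remaining points as fillers, which does not affect Lemmas 1–3. Whenever $M(w,c,s)\ge2$, Theorem 1 gives

$$Q^*\ge\frac{2nq}{3k}-k=\Omega\Big(\frac nk\min\Big\{M(w,c,s),\frac{n}{k^2z}\Big\}\Big).$$

For part 1, take $w=m-4\ge2$ and $c=s=\lfloor(k-2)/(3w)\rfloor\ge1$. Then $2s\le k\le z$, and

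$$M(w,c,c)=\binom{c+w-1}{w-1}.$$

This is at least 2, and is $\Omega(k^{m-5})$ for fixed $m$.

For part 2, take $c=1$, $w=\lfloor(k-2)/3\rfloor\ge2$, and $s=\lfloor\min\{z,w\}/2\rfloor\ge1$. The instance has $w+4\le k$ groups, and

$$M(w,1,s)=\binom ws\ge(w/s)^s\ge2.$$

Since $z\le k$, we have $s=\Theta(z)$ and $w/s\ge\max\{2,\Omega(k/z)\}$. Hence $\log M(w,1,s)=\Omega(z\log(2k/z))$. On the other hand, $\log\binom{k+z}{z}\le z\log(2ek/z)$. Thus $M(w,1,s)\ge\binom{k+z}{z}^\beta$ for an absolute $\beta>0$. □

### A.3 Proof of Proposition 2

Let $q=\lfloor n/(2(L+2))\rfloor\ge2$, and let both quotas be 1. The first group consists of $a_1,\dots,a_q$. The second consists of blocks $U_1,\dots,U_q$ of $L+1$ points each and a set $X$ of at least $n/2$ further points.

Put distance 1 between any two points of $X\cup\{a_1,\dots,a_q\}$, and between $a_t$ and the points of $U_{t'}$ whenever $t\ne t'$. All other base distances are 2. Choose $t^*\in[q]$ and $x\in X$ uniformly and independently, and reset the distances between $x$ and $U_{t^*}$ to 1. All nonzero distances are 1 or 2, so this is a metric. The set $\{a_{t^*},x\}$ covers every point at radius 1, and $n-2>z$, so $r^*=1$.

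For a fair $S$, choose $t$ such that $S$ contains no point of the first group other than possibly $a_t$. Unless $t=t^*$ and $x\in S$, at least $L$ points of $U_t$ are at distance at least 2 from $S$.

Each pair is changed by the planting with probability at most $1/(q|X|)$. As in the proof of Theorem 1, an algorithm with $Q$ queries succeeds with probability at most $(Q+1)/(q|X|)$. Hence $Q=\Omega(n^2/L)$. □
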